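\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\fO}{\mathcal O}
\newcommand{\fY}{\mathcal Y}
\newcommand{\fZ}{\mathcal Z}
\newcommand{\fM}{\mathcal M}
\newcommand{\ini}{\mathrm{in}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Anchored Recursive Gradient Descent Ascent:\\ Optimal Rates below $\kappa^{3/2}$ for Stochastic\\ Nonconvex-Strongly-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\min_x\max_{y\in\fY}f(x,y)$ with $f=\E F(\cdot\,;\xi)$ strongly concave in $y$, and seek an $\eps$-stationary point of $\Phi=\max_{y\in\fY}f(\cdot,y)$. Under average smoothness, SREDA takes $\fO(\kappa^3\eps^{-3})$ stochastic gradients, where $\kappa$ is the condition number. The best rate known today is $\fO(\kappa^{3/2}\eps^{-3})$. We reduce it to $\fO(\kappa\eps^{-3}+\kappa^2\eps^{-2})$ when the sampled functions are concave and smooth in $y$. More generally, every average-smooth problem has a dual cocoercivity parameter $\theta\in[1,\kappa]$, and we prove that the optimal complexity for small $\eps$ is $\Theta(\kappa\sqrt\theta\,\eps^{-3}+\kappa^2\eps^{-2})$. The lower bound holds for all randomized algorithms, with a compact $\fY$ and concave samples, so it also determines the complexity under the assumptions of SREDA. For concave and smooth samples, our method further improves the finite-sum rate to $\tilde\fO(n+\sqrt{n\kappa}\,\eps^{-2})$ when $n\ge\kappa$, and the nonconvex-concave rate from $\fO(\eps^{-6})$ to an optimal $\fO(\eps^{-5})$.
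\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic minimax problem
\begin{align}\label{prob}
\min_{x\in\R^{d_x}}\Big\{\Phi(x)\triangleq\max_{y\in\fY}f(x,y)\Big\},\qquad f(x,y)\triangleq\E[F(x,y;\xi)].
\end{align}
Here $\nabla F$ is $\ell$-Lipschitz in mean square and $f$ is $\mu$-strongly concave in $y$. No convexity in $x$ is assumed. Distributionally robust learning and adversarial training lead to problems of this kind. We ask how many stochastic gradients are needed to reach $\norm{\nabla\Phi}\le\eps$, and in particular how this number grows with $\kappa=\ell/\mu$.

Luo, Ye, Huang and Zhang~\cite{sreda} obtained $\fO(\kappa^3\eps^{-3})$ with their method SREDA, assuming that each sample $F(x,\cdot\,;\xi)$ is concave. They asked for the optimal dependence on $\kappa$, and for an extension to merely concave problems. The method VR-SPDE~\cite{spde} has since reached $\fO(\kappa^{3/2}\eps^{-3})$ for the gradient of the Moreau envelope of $\Phi$. Among zero-respecting algorithms this is optimal if nothing is assumed about individual samples~\cite{zwy,songxu}.

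We show that the structure of the samples can be used to go below $\kappa^{3/2}$. The relevant quantity is a number $\theta\in[1,\kappa]$ that compares the variation of $\nabla_yF$ with the curvature of $f$ in $y$ (Assumption~\ref{a:theta}). The value $\theta=\kappa$ is always admissible. The value $\theta=1$ is admissible when each sample is concave and $\ell$-smooth in $y$, for instance when it is affine in $y$ up to a quadratic regularizer. Our results are as follows.
\begin{itemize}
\item We propose Anchored Recursive gradiEnt Descent Ascent (AREDA), which attains $\E\norm{\nabla\Phi(\hat x)}^2\le\eps^2$ with $\fO(\kappa\sqrt\theta\eps^{-3}+\kappa^2\eps^{-2})$ stochastic gradients (Theorem~\ref{t:main}). At $\theta=1$, the leading term improves on SREDA by $\kappa^2$ and on VR-SPDE by $\sqrt\kappa$.
\item Both terms are necessary, for every $\theta\in[1,\kappa]$ and every randomized algorithm (Theorem~\ref{t:lower}). The hard instances have concave samples and a compact dual domain, which answers the question of~\cite{sreda} about $\kappa$. Removing the zero-respecting restriction was posed as an open problem in~\cite{zwy}.
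\item For samples that are concave and smooth in $y$, we also improve the best rates for finite sums (Theorem~\ref{t:finite}) and for nonconvex-concave problems (Theorem~\ref{t:concave}).
\end{itemize}
At $\theta=\kappa$ our leading exponent $3/2$ is the known one, and Theorem~\ref{t:lower} shows that concavity of the samples alone cannot lower it. What is new in that case is the tight two-term complexity for $\norm{\nabla\Phi}$ over all algorithms. Table~\ref{tab} collects the upper bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Stochastic gradient complexities in terms of $\kappa$, $\theta$, $n$ and small $\eps$. The notation $\tilde\fO$ omits logarithms. A dagger marks a rate stated for the Moreau envelope.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}\hline
Algorithm & Stochastic & Finite-sum & Reference\\\hline
SGDA (GDA) & $\fO(\kappa^3\eps^{-4})$ & $\fO(\kappa^2n\eps^{-2})$ & \cite{ljj}\\\hline
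SREDA & $\fO(\kappa^3\eps^{-3})$ & $\tilde\fO(n+\kappa^2\sqrt n\,\eps^{-2})$, $n\ge\kappa^2$ & \cite{sreda}\\\hline
SAPD+ & $\fO(\kappa\eps^{-4})^\dagger$ & -- & \cite{sapd}\\\hline
VR-SPDE & $\fO(\kappa^{3/2}\eps^{-3})^\dagger$ & -- & \cite{spde}\\\hline
Catalyst & -- & $\tilde\fO((n+n^{3/4}\sqrt\kappa)\eps^{-2})$ & \cite{catalyst}\\\hline
RPDA & -- & $\tilde\fO(n+\kappa\sqrt n\,\eps^{-2})$, $n\ge\kappa^2$ & \cite{rpda}\\\hline
AREDA & $\fO(\kappa\sqrt\theta\eps^{-3}+\kappa^2\eps^{-2})$ & $\tilde\fO(n+\sqrt{n\kappa\theta}\,\eps^{-2})$, $n\ge\kappa\theta$ & this paper\\\hline
AREDA, $\theta=1$ & $\fO(\kappa\eps^{-3}+\kappa^2\eps^{-2})$ & $\tilde\fO(n+\sqrt{n\kappa}\,\eps^{-2})$, $n\ge\kappa$ & this paper\\\hline
\end{tabular}
\end{table}

Section~\ref{s:prelim} fixes the setting and Section~\ref{s:related} discusses earlier work. Section~\ref{s:main} contains the algorithm and the theorems, Section~\ref{s:sketch} outlines the arguments, and Section~\ref{s:concl} lists what remains open. Complete proofs are in the appendices.

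\section{Notation and Preliminaries}\label{s:prelim}

The set $\fY\subseteq\R^{d_y}$ is nonempty, closed and convex, and $\Pi_\fY$ is the projection onto it. We write $z=(x,y)$ and $\fZ=\R^{d_x}\times\fY$, and $\norm\cdot$ is the Euclidean norm. The functions $F(\cdot\,;\xi)$ and $f$ are differentiable, with $\E\nabla F(z;\xi)=\nabla f(z)$. A starting point $z_\ini=(x_\ini,y_\ini)\in\fZ$ and the positive constants below are given.

\begin{asm}\label{a:init}
$\Phi(x_\ini)-\inf\Phi\le\Delta$ and $\norm{\nabla f(z_\ini)}\le G$.
\end{asm}
\begin{asm}\label{a:smooth}
$\E\norm{\nabla F(z;\xi)-\nabla F(z';\xi)}^2\le\ell^2\norm{z-z'}^2$ for all $z,z'\in\fZ$.
\end{asm}
\begin{asm}\label{a:sc}
Each $f(x,\cdot)$ is $\mu$-strongly concave on $\fY$, where $\mu\le\ell$.
\end{asm}
\begin{asm}\label{a:var}
$\E\norm{\nabla F(z;\xi)-\nabla f(z)}^2\le\sigma^2$ for all $z\in\fZ$.
\end{asm}

The constant $G$ will appear only inside a logarithm. Define the Bregman divergence
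\[
B_x(y,y')=f(x,y')+\inner{\nabla_yf(x,y')}{y-y'}-f(x,y)\ \ge\ \tfrac\mu2\norm{y-y'}^2 .
\]
\begin{asm}\label{a:theta}
The number $\theta\in[1,\kappa]$ satisfies, for all $x$ and all $y,y'\in\fY$,
\[
\E\norm{\nabla_yF(x,y;\xi)-\nabla_yF(x,y';\xi)}^2\le2\theta\ell\,B_x(y,y').
\]
\end{asm}
This assumption only introduces a parameter; it excludes no problem.

\begin{lem}\label{l:theta}
Under Assumptions~\ref{a:smooth} and~\ref{a:sc}, Assumption~\ref{a:theta} holds with $\theta=\kappa$. If each $F(x,\cdot\,;\xi)$ is concave on $\R^{d_y}$ with $M$-Lipschitz gradient, it holds with $\theta=\min\{\kappa,\max\{1,M/\ell\}\}$.
\end{lem}
\begin{proof}
The first claim follows from $\ell^2\norm{y-y'}^2\le2\kappa\ell B_x(y,y')$. A convex $g$ with $M$-Lipschitz gradient on the whole space satisfies $\norm{\nabla g(y)-\nabla g(y')}^2\le2M(g(y)-g(y')-\inner{\nabla g(y')}{y-y'})$ \cite[Theorem 2.1.5]{nesterov}. Apply this to $g=-F(x,\cdot\,;\xi)$ and take expectations.
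\end{proof}

\begin{lem}[{\cite[Lemma 4.3]{ljj}}]\label{l:phi}
Under Assumptions~\ref{a:smooth} and~\ref{a:sc}, the maximizer $y^*(x)$ of $f(x,\cdot)$ on $\fY$ is unique and $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $(1+\kappa)\ell$-Lipschitz.
\end{lem}
The cited statement assumes that $\fY$ is bounded. The Lipschitz estimate for $y^*$ does not use this, and it lets one replace $\fY$ locally by a compact convex subset.

Since $\Phi+\frac\ell2\norm\cdot^2$ is convex, the point $x^+=\argmin_u\{\Phi(u)+\ell\norm{u-x}^2\}$ is well defined even without strong concavity. The norm of the gradient of the Moreau envelope is $\fM(x)=2\ell\norm{x-x^+}$. Our oracle model is that of~\cite{arjevani}.

\begin{dfn}\label{d:alg}
A randomized algorithm proceeds in rounds. In each round it selects finitely many points of $\fZ$, as a measurable function of earlier answers and its own randomness. A fresh $\xi$ is then drawn, and the algorithm receives $F(\cdot\,;\xi)$ and $\nabla F(\cdot\,;\xi)$ at these points. It has budget $N$ if it always outputs some $\hat x$ after querying at most $N$ points in total.
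\end{dfn}

\section{Related Work}\label{s:related}

\subsection{Nonconvex-Strongly-Concave Minimax}

Reducing \eqref{prob} to proximal saddle-point subproblems is the approach of Rafique et al.~\cite{rafique}. Epoch-GDA~\cite{epoch} and SAPD+~\cite{sapd} follow the duality gap from one subproblem to the next, and our Lemma~\ref{l:shift} is an inequality of that type. SAPD+ also converts Moreau stationarity into stationarity of $\Phi$ by a final accurate solve. The algorithm closest to ours is Zhou's finite-sum method RPDA~\cite{rpda}. It has the same three phases (initialization, proximal steps, refinement) and keeps a recursive estimator across subproblems. Its estimator is updated along every inner step, and the error is bounded through the Euclidean movement of the iterates.

Zhang, Wu and Yang~\cite{zwy} and Song and Xu~\cite{songxu} prove the lower bound $\Omega(\kappa^{3/2}\eps^{-3})$ for zero-respecting algorithms, in classes that do not require concave samples. Song and Xu also prove $\Omega(\eps^{-6})$ for average-smooth nonconvex-concave problems. Our construction shares several devices with earlier ones. Bernoulli-gated chains, smoothed progress indicators and random rotations come from~\cite{carmon,arjevani}. A quadratic lift that magnifies the primal variable by $\sqrt\kappa$ appears in~\cite{zwy}, and links carried by a dual gradient of size $\eps/\sqrt\kappa$ appear in~\cite{zhou}. A Bernoulli gate between two dual variables, and dual domains whose radius does not grow with the chain, appear in~\cite{songxu}. Our instances must in addition have strongly concave samples, a prescribed $\theta$, and resistance to arbitrary queries.

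\subsection{Variance Reduction Techniques}

We combine the estimator of SVRG~\cite{svrg} with the recursive estimator of SARAH and SPIDER~\cite{sarah,spider}. Nesting estimators is itself a known idea~\cite{snvrg}. In convex minimization it is classical to bound the variance by a function gap through cocoercivity~\cite{svrg,proxsvrg}, and Assumption~\ref{a:theta} is a version of expected smoothness~\cite{gower} for the dual block. The analysis of SREDA also applies cocoercivity to sampled functions, in order to show that successive dual steps shrink. For a convex Lipschitz function of an expected smooth map, which corresponds to a coupling linear in $y$, the prox-linear method of Zhang and Xiao~\cite{zhangxiao} already has sample complexity $\fO(\eps^{-5})$ in our normalization. Theorem~\ref{t:concave} obtains this order for nonlinear concave couplings.

\section{Algorithms and Main Results}\label{s:main}

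\subsection{Anchored Recursive Gradient Descent Ascent}

For a center $c\in\R^{d_x}$, let
\[
\psi_c(x,y)=f(x,y)+\ell\norm{x-c}^2,\qquad
\Gap_c(x,y)=\max_{y'\in\fY}\psi_c(x,y')-\min_{x'}\psi_c(x',y).
\]
SaddleSolver (Algorithm~\ref{alg:inner}) reduces $\Gap_c$ by a constant factor. It is given a starting point, which we call the anchor, and an estimate $v$ of $\nabla f$ there. All its gradient differences refer to the anchor, so their noise averages out and is not passed on to later estimates. Refine (Algorithm~\ref{alg:refine}) repeats the solver with a fixed center and growing batches. AREDA (Algorithm~\ref{alg:main}) moves the center after each call and updates $v$ recursively, from one anchor directly to the next.

\begin{algorithm}[ht]
\caption{SaddleSolver$(c,z_0,v)$}\label{alg:inner}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,m-1$}
\STATE draw $\xi_t$ and set $(g_t^x,g_t^y)=v+\nabla F(z_t;\xi_t)-\nabla F(z_0;\xi_t)$
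\STATE $x_{t+1}=x_t-\frac\eta\ell\big(g_t^x+2\ell(x_t-c)\big)$, \quad $y_{t+1}=\Pi_\fY\big(y_t+\frac\eta\mu g_t^y\big)$
\ENDFOR
\STATE \textbf{Output} $\bar z=\frac1m\sum_{t=0}^{m-1}z_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Refine$(c,z,U,U')$}\label{alg:refine}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,J=\max\{0,\lceil\log_2(U/U')\rceil\}$}
\STATE let $v$ be the mean of $\nabla F(z;\xi)$ over $\lceil6\cdot2^j\sigma^2/(\mu U)\rceil$ fresh samples
\STATE $z\leftarrow\text{SaddleSolver}(c,z,v)$
\ENDFOR
\STATE \textbf{Output} $z$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{AREDA}\label{alg:main}
\begin{algorithmic}[1]
\STATE $z_0=\text{Refine}(x_\ini,z_\ini,G^2/(2\mu),\delta)$
\FOR{$k=0,\dots,K-1$}
\IF{$q$ divides $k$}
\STATE let $v_k$ be the mean of $\nabla F(z_k;\xi)$ over $S_1$ fresh samples
\ELSE
\STATE $v_k=v_{k-1}+\frac1{S_2}\sum_{i=1}^{S_2}\big(\nabla F(z_k;\xi_i)-\nabla F(z_{k-1};\xi_i)\big)$ with fresh samples $\xi_i$
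\ENDIF
\STATE $z_{k+1}=\text{SaddleSolver}(x_k,z_k,v_k)$
\ENDFOR
\STATE draw $\tau$ uniformly from $\{0,\dots,K-1\}$
\STATE \textbf{Output} $\hat x$, where $(\hat x,\hat y)=\text{Refine}(x_\tau,z_\tau,\delta,\delta/(4\kappa))$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

Throughout, $\gamma=1/2000$ and $\Lambda=\log(2\kappa(1+G/\eps))$. We have not optimized numerical constants.

\begin{thm}\label{t:main}
Let Assumptions~\ref{a:init}--\ref{a:theta} hold and let $0<\eps\le\sqrt{\ell\Delta}$. Choose
\begin{gather*}
\delta=\frac{\eps^2}{32\ell},\quad \eta=\frac{\gamma}{\kappa\theta},\quad m=\Big\lceil\frac1{\gamma\eta}\Big\rceil,\quad K=\Big\lceil\frac{16\Delta}\delta\Big\rceil+40,\\
q=\Big\lceil\frac{\sigma}{\eps\sqrt\theta}\Big\rceil,\quad S_1=\Big\lceil\frac{4000\kappa\sigma^2}{\eps^2}\Big\rceil,\quad S_2=\lceil1800\kappa\theta q\rceil .
\end{gather*}
Then the output of Algorithm~\ref{alg:main} satisfies $\E\norm{\nabla\Phi(\hat x)}^2\le\eps^2$, and the number of stochastic gradients used is
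\begin{align}\label{e:full}
\fO\Big(\frac{\ell\Delta}{\eps^2}\Big(\frac{\kappa\sqrt\theta\,\sigma}{\eps}+\kappa\theta\Big)+\frac{\kappa^2\sigma^2}{\eps^2}+\kappa\theta\Lambda\Big).
\end{align}
If $\eps\le\sigma/\sqrt\theta$ and $G\le\sigma$, this is $\fO(N_*)$, where
\[
N_*=\frac{\kappa\sqrt\theta\,\ell\Delta\sigma}{\eps^3}+\frac{\kappa^2\sigma^2}{\eps^2}.
\]
\end{thm}

No algorithm improves on $N_*$ by more than a constant factor.

\begin{thm}\label{t:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge1/c_0$, $\theta\in[1,\kappa]$ and $0<\eps\le\min\{\sqrt{\ell\Delta},c_0\sigma/\sqrt\theta\}$. For every randomized algorithm with budget $N\le c_0N_*$ there is an instance, in some finite dimension, on which $\E\norm{\nabla\Phi(\hat x)}>\eps$. The instance satisfies Assumptions~\ref{a:init}--\ref{a:theta} with $z_\ini=0$ and $G=\sigma$, the set $\fY$ is compact, and every $F(x,\cdot\,;\xi)$ is $\mu$-strongly concave on $\fY$.

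If $\theta=1$ and $\eps\le c_0\sigma/\sqrt\kappa$, one can also require every $F(x,\cdot\,;\xi)$ to be concave with $\ell$-Lipschitz gradient on $\R^{d_y}$.
\end{thm}

The optimal coefficient of $\eps^{-3}$ is therefore $\kappa^{3/2}$ for concave samples, and $\kappa$ for samples that are concave and $\ell$-smooth in $y$.

\subsection{Extension to Finite-sum Case}

Suppose $\xi$ is uniform on $n$ known values. We then replace the batch means in line~2 of Algorithm~\ref{alg:refine} and line~4 of Algorithm~\ref{alg:main} by exact gradients.

\begin{thm}\label{t:finite}
Let Assumptions~\ref{a:init}--\ref{a:sc} and~\ref{a:theta} hold and let $0<\eps\le\sqrt{\ell\Delta}$. Take $q=\lceil\sqrt{n/(\kappa\theta)}\rceil$, and define $\delta,\eta,m,K,S_2$ by the formulas of Theorem~\ref{t:main}. The modified algorithm attains $\E\norm{\nabla\Phi(\hat x)}^2\le\eps^2$ with
\[
\fO\big((n+\kappa\theta)\Lambda+(\sqrt{n\kappa\theta}+\kappa\theta)\,\ell\Delta\eps^{-2}\big)
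\]
component gradients.
\end{thm}

Under average smoothness alone, the optimal coefficient of $\ell\Delta\eps^{-2}$ for zero-respecting methods is $\min\{\kappa\sqrt n,n^{3/4}\sqrt\kappa\}$ up to logarithms~\cite{rpda}. For $\theta=1$ and $n\ge\kappa$, ours is smaller by the factor $\min\{\sqrt\kappa,n^{1/4}\}$. For $1\ll\kappa\ll n$ it also improves the coefficient $\min\{\kappa\sqrt n,n+\sqrt{n\kappa}\}$ given in~\cite{rpda} for individually smooth bilinear problems.

\subsection{Extension to Nonconvex-Concave Case}

Without strong concavity $\Phi$ may be nonsmooth, so we measure stationarity by $\fM$.

\begin{thm}\label{t:concave}
Consider the problems that satisfy Assumptions~\ref{a:init}, \ref{a:smooth} and~\ref{a:var}, in which $\fY$ has diameter at most $D$ and each $F(x,\cdot\,;\xi)$ is concave with $\ell$-Lipschitz gradient on $\R^{d_y}$.
\begin{enumerate}
\item[(a)] For $\eps\le\min\{\sigma,\ell D,\sqrt{\ell\Delta}\}$, one can find $\hat x$ with $\E\fM(\hat x)^2\le\eps^2$ using
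$\fO(\ell^3D^2\Delta\sigma\eps^{-5})+\tilde\fO(\ell^2D^2\sigma^2\eps^{-4})$ stochastic gradients.
\item[(b)] There is an absolute $c_1>0$ such that the following holds with $\bar D=\min\{D,\sigma/\ell\}$, $G=\sigma$ and $\eps\le c_1\min\{\ell\bar D,\ell\Delta/\sigma\}$. Every randomized algorithm with budget at most $c_1\ell^3\bar D^2\Delta\sigma\eps^{-5}$ has $\E\fM(\hat x)>\eps$ on some problem of the class.
\end{enumerate}
\end{thm}

\section{Sketch of Proofs}\label{s:sketch}

For the upper bound we measure steps and gradients in the mutually dual norms
\[
\norm z_\circ^2=\ell\norm x^2+\mu\norm y^2,\qquad \norm g_*^2=\norm{g^x}^2/\ell+\norm{g^y}^2/\mu .
\]
The central estimate is that, for every center $c$,
\[
\E\norm{\nabla F(z;\xi)-\nabla F(z';\xi)}_*^2\le12\kappa\theta\,\big(\Gap_c(z)+\Gap_c(z')\big).
\]
A bound through Euclidean distances would give $\kappa^2$ in place of $\kappa\theta$. Only the dependence of $\nabla_yF$ on $y$ causes that loss, and Assumption~\ref{a:theta} controls exactly this block. We use the estimate twice. Within a subproblem, it shows that $\fO(\kappa\theta)$ single-sample steps contract the gap. Between subproblems, it bounds the increments of the recursive estimator by gaps, whose sum is controlled by $\Delta$. Each of the $\fO(\ell\Delta\eps^{-2})$ outer steps then costs $\fO(S_1/q+\kappa\theta q)$ on average, and $q$ balances the two terms.

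For the lower bound we build a chain of hidden directions. Completing link $i-1$ creates a dual gradient of size about $\eps/\sqrt\kappa$ along direction $i$. This signal is visible with probability about $\eps^2/(\kappa\sigma^2)$. It pushes $x$ off a narrow plateau and onto a slope of length about $\sigma/(\ell\sqrt\theta)$. A link thus uses about $\eps\sigma/(\ell\sqrt\theta)$ of the gap $\Delta$, and multiplying the number of links by the waiting time gives the first term of $N_*$. Only one link is active at a time, so the dual domain is small. We can therefore make each sample concave by subtracting a random quadratic, at an affordable cost in variance. The second term of $N_*$ comes from testing the sign of a Gaussian mean.

\section{Conclusion}\label{s:concl}

For small $\eps$, the complexity of stochastic nonconvex-strongly-concave minimax optimization is $\Theta(\kappa\sqrt\theta\eps^{-3}+\kappa^2\eps^{-2})$, and AREDA attains it. Several questions remain. We have no lower bound matching Theorem~\ref{t:finite}. Our hard instances are jointly smooth only on average, and we do not know whether samplewise smoothness in both variables permits a faster rate. Finally, Definition~\ref{d:alg} does not allow a sample to be revisited in later rounds.

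\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{gower} R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richt\'arik. SGD: General analysis and improved rates. \emph{ICML}, 2019.
\bibitem{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{ljj} T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
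\bibitem{sreda} L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. \emph{NeurIPS}, 2020. arXiv:2001.03724.
\bibitem{nesterov} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{rafique} H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex-concave min-max optimization: provable algorithms and applications in machine learning. \emph{Optim. Methods Softw.} 37, 2022.
\bibitem{songxu} J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex-concave minimax optimization. arXiv:2610.01662, 2026.
\bibitem{proxsvrg} L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.} 24, 2014.
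\bibitem{epoch} Y. Yan, Y. Xu, Q. Lin, W. Liu, T. Yang. Optimal epoch stochastic gradient descent ascent methods for min-max optimization. \emph{NeurIPS}, 2020.
\bibitem{spde} H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex--(strongly) concave minimax optimization. arXiv:2609.21747, 2026.
\bibitem{zhangxiao} J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357, 2020.
\bibitem{zwy} S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
\bibitem{catalyst} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.
\bibitem{sapd} X. Zhang, N. S. Aybat, M. G\"urb\"uzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. \emph{NeurIPS}, 2022. arXiv:2205.15084.
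\bibitem{snvrg} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{zhou} Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.
\bibitem{rpda} Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

Appendices~\ref{app:tools}--\ref{app:refine} analyze the subproblems and the two subroutines. Appendices~\ref{app:main}--\ref{app:concave} prove the four theorems in order.

\section{Technical Tools}\label{app:tools}

By Jensen's inequality $\nabla f$ is $\ell$-Lipschitz. Hence $\psi_c$ is $\ell$-strongly convex and $3\ell$-smooth in $x$, and $\mu$-strongly concave in $y$. It has a unique saddle point $z_c^*=(x_c^*,y_c^*)$ in $\fZ$, and $x_c^*=c^+$. Define
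\[
H_c=(\nabla_x\psi_c,-\nabla_y\psi_c),\qquad W_c(z)=\psi_c(x,y_c^*)-\psi_c(x_c^*,y)\le\Gap_c(z).
\]
We drop the index $c$ when it is fixed. Adding the inequalities of strong convexity and strong concavity at $z$ gives, for all $z,u=(u^x,u^y)\in\fZ$,
\begin{align}\label{e:mono}
\psi(x,u^y)-\psi(u^x,y)\le\inner{H(z)}{z-u}-\tfrac12\norm{z-u}_\circ^2 .
\end{align}
Maximizing over $u$ yields
\begin{align}\label{e:gapgrad}
\Gap(z)\le\tfrac12\norm{H(z)}_*^2 .
\end{align}
By induction, all iterates of our algorithms have finite second moments. Together with \eqref{e:gapgrad} and Lemma~\ref{l:phi}, this makes all expectations below finite.

\begin{lem}\label{l:var}
For every center and all $z,z'\in\fZ$,
\begin{gather}
\tfrac12\norm{z-z^*}_\circ^2\le W(z),\qquad 0\le\inner{H(z^*)}{z-z^*}\le W(z),\label{e:W}\\
\E\norm{\nabla F(z;\xi)-\nabla F(z';\xi)}_*^2\le12\kappa\theta\,(W(z)+W(z')),\label{e:var}\\
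\norm{H(z)-H(z^*)}_*^2\le28\kappa\theta\,W(z).\label{e:H}
\end{gather}
\end{lem}
\begin{proof}
Optimality gives $\nabla_x\psi(z^*)=0$ and $\inner{H(z^*)}{z-z^*}=-\inner{\nabla_yf(z^*)}{y-y^*}\ge0$. Splitting $W(z)$ at $\psi(z^*)$, we find
\[
W(z)\ge\tfrac\ell2\norm{x-x^*}^2+B_{x^*}(y,y^*)+\inner{H(z^*)}{z-z^*},
\]
which proves \eqref{e:W}. For the primal block, Assumption~\ref{a:smooth} gives
\[
\tfrac1\ell\E\norm{\nabla_xF(z;\xi)-\nabla_xF(z^*;\xi)}^2\le\ell\norm{z-z^*}^2\le\kappa\norm{z-z^*}_\circ^2\le2\kappa W(z).
\]
For the dual block we pass through $(x^*,y)$ and use Assumptions~\ref{a:smooth} and~\ref{a:theta}:
\[
\tfrac1\mu\E\norm{\nabla_yF(z;\xi)-\nabla_yF(z^*;\xi)}^2\le2\kappa\ell\norm{x-x^*}^2+4\kappa\theta B_{x^*}(y,y^*)\le4\kappa\theta W(z).
\]
Thus $\E\norm{\nabla F(z;\xi)-\nabla F(z^*;\xi)}_*^2\le6\kappa\theta W(z)$. Using this at $z$ and $z'$ proves \eqref{e:var}. By Jensen's inequality it also gives $\norm{H(z)-H(z^*)}_*^2\le12\kappa\theta W(z)+8\ell\norm{x-x^*}^2$, and \eqref{e:H} follows from \eqref{e:W}.
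\end{proof}

The next lemma bounds the effect of moving the center to the current point.

\begin{lem}\label{l:shift}
For all $c$ and $z=(x,y)\in\fZ$, we have $\Gap_x(z)\le10\Gap_c(z)+4(\Phi(c)-\Phi(x))$.
\end{lem}
\begin{proof}
Write $\Gap_c(z)=\alpha+\beta$ with $\alpha=\Phi(x)-f(z)\ge0$ and $\beta=\psi_c(z)-\min\psi_c(\cdot,y)\ge0$. Smoothness gives $\norm{\nabla_x\psi_c(z)}^2\le6\ell\beta$, so $\norm{\nabla_xf(z)}^2\le12\ell\beta+8\ell^2\norm{x-c}^2$. The function $\psi_x(\cdot,y)$ is $\ell$-strongly convex with gradient $\nabla_xf(z)$ at $x$. Therefore
\[
\Gap_x(z)\le\alpha+\frac{\norm{\nabla_xf(z)}^2}{2\ell}\le6\Gap_c(z)+4\ell\norm{x-c}^2 .
\]
Finally, $\min\psi_c(\cdot,y)\le f(c,y)\le\Phi(c)$ implies $\ell\norm{x-c}^2\le\Gap_c(z)+\Phi(c)-\Phi(x)$.
\end{proof}

\section{Some Results of Saddle Solver}\label{app:inner}

\begin{lem}\label{l:inner}
Fix $c$, $z_0\in\fZ$ and $v$. With $\eta$ and $m$ as in Theorem~\ref{t:main}, Algorithm~\ref{alg:inner} satisfies
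\[
\E\Gap_c(\bar z)\le\tfrac1{50}\Gap_c(z_0)+3\norm{v-\nabla f(z_0)}_*^2 .
\]
\end{lem}
\begin{proof}
Put $h_t=(g_t^x+2\ell(x_t-c),-g_t^y)$, so that $z_{t+1}$ minimizes $\eta\inner{h_t}z+\frac12\norm{z-z_t}_\circ^2$ over $\fZ$. Write $h_t=H(z_t)+e+\zeta_t$, where $e$ is $v-\nabla f(z_0)$ with the sign of its dual block reversed. Then $(\zeta_t)$ is a martingale difference sequence. Let $W_t=W(z_t)$ and $H^*=H(z^*)$. Lemma~\ref{l:var} gives
\begin{align}\label{e:mom}
\E\norm{\zeta_t}_*^2\le12\kappa\theta(\E W_t+W_0),\qquad
\E\norm{h_t-H^*}_*^2\le56\kappa\theta\,\E W_t+2\norm e_*^2+\E\norm{\zeta_t}_*^2 .
\end{align}

For every $u\in\fZ$, the optimality of $z_{t+1}$ implies
\[
2\eta\inner{h_t}{z_{t+1}-u}\le\norm{z_t-u}_\circ^2-\norm{z_{t+1}-u}_\circ^2-\norm{z_{t+1}-z_t}_\circ^2 .
\]
Applying Young's inequality to $\inner{h_t-H^*}{z_t-z_{t+1}}$, we deduce
\[
\inner{h_t}{z_t-u}\le\frac{\norm{z_t-u}_\circ^2-\norm{z_{t+1}-u}_\circ^2}{2\eta}+\frac\eta2\norm{h_t-H^*}_*^2+\inner{H^*}{z_t-z_{t+1}} .
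\]
We sum over $0\le t<m$. The last terms add up to $\inner{H^*}{z_0-z_m}$, which is at most $W_0$ by \eqref{e:W}. On the left we use \eqref{e:mono} and the bounds
\begin{align*}
\inner e{z_t-u}&\ge-\tfrac12\norm e_*^2-\tfrac12\norm{z_t-u}_\circ^2,\\
\sum_t\inner{\zeta_t}{z_t-u}&\ge\sum_t\inner{\zeta_t}{z_t-z_0}-\frac\eta2\Big\|\sum_t\zeta_t\Big\|_*^2-\frac{\norm{z_0-u}_\circ^2}{2\eta}.
\end{align*}
With $L(u)=\frac1m\sum_t[\psi(x_t,u^y)-\psi(u^x,y_t)]$, the result is
\[
L(u)\le\frac{\norm{z_0-u}_\circ^2}{\eta m}+\frac{\norm e_*^2}2+\frac{W_0}m+\frac\eta{2m}\Big(\sum_t\norm{h_t-H^*}_*^2+\Big\|\sum_t\zeta_t\Big\|_*^2\Big)-\frac1m\sum_t\inner{\zeta_t}{z_t-z_0}.
\]
This holds for all $u$ on every sample path, so $u$ may be random. The last sum has mean zero, and $\E\norm{\sum_t\zeta_t}_*^2=\sum_t\E\norm{\zeta_t}_*^2$. Let $\bar W=\frac1m\sum_t\E W_t$. From \eqref{e:mom}, $\eta\kappa\theta=\gamma$ and $1/m\le1/(\eta m)\le\gamma$, we obtain
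\begin{align}\label{e:L}
\E L(u)\le\gamma\,\E\norm{z_0-u}_\circ^2+40\gamma\bar W+13\gamma W_0+\norm e_*^2 .
\end{align}

First take $u=z^*$. Then $\E L(u)=\bar W$ and $\norm{z_0-u}_\circ^2\le2W_0$, so
\[
40\gamma\bar W\le(1-40\gamma)\bar W\le15\gamma W_0+\norm e_*^2 .
\]
Next let $u^x$ minimize $\psi(\cdot,\bar y)$ and let $u^y$ maximize $\psi(\bar x,\cdot)$ on $\fY$. Jensen's inequality gives $L(u)\ge\Gap(\bar z)$. Strong convexity and concavity give $\norm{u-\bar z}_\circ^2\le2\Gap(\bar z)$. Passing through $z^*$ and $\bar z$, we get $\norm{z_0-u}_\circ^2\le6W_0+12\Gap(\bar z)$. Now \eqref{e:L} becomes
\[
(1-12\gamma)\,\E\Gap(\bar z)\le34\gamma W_0+2\norm e_*^2 .
\]
Since $\gamma=1/2000$ and $W_0\le\Gap(z_0)$, the lemma follows.
\end{proof}

\section{Initialization and Refinement}\label{app:refine}

\begin{lem}\label{l:refine}
If the possibly random input of Algorithm~\ref{alg:refine} satisfies $\E\Gap_c(z)\le U$, then its output $z'$ satisfies $\E\Gap_c(z')\le U'$. The cost is $\fO(\kappa\theta J+\sigma^2/(\mu U'))$.
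\end{lem}
\begin{proof}
Since $\norm g_*^2\le\norm g^2/\mu$, the batch of stage $j$ has $\E\norm{v-\nabla f(z)}_*^2\le2^{-j}U/6$. By Lemma~\ref{l:inner} and induction, the expected gap after stage $j$ is at most $2^{-j}U(\frac1{25}+\frac12)\le2^{-j}U$. The batch sizes grow geometrically, $2^J\le2U/U'$ when $J\ge1$, and each call of the solver uses $2m=\fO(\kappa\theta)$ gradients.
\end{proof}

\section{The Proof of Theorem~\ref{t:main}}\label{app:main}

Here $z_k$ denotes the iterates of Algorithm~\ref{alg:main}. Set
\[
a_k=\E\Gap_{x_k}(z_k),\qquad a_k^+=\E\Gap_{x_k}(z_{k+1}),\qquad e_k=\E\norm{v_k-\nabla f(z_k)}_*^2,
\]
and let $\Sigma$, $\Sigma_+$, $\Sigma_e$ be their respective sums over $0\le k<K$.

\paragraph{The gaps.}
By \eqref{e:gapgrad}, $\Gap_{x_\ini}(z_\ini)\le G^2/(2\mu)$. Lemma~\ref{l:refine} then gives $\E\Gap_{x_\ini}(z_0)\le\delta$. Apply Lemma~\ref{l:shift} to $z_0$ with $c=x_\ini$, and to $z_k$ with $c=x_{k-1}$ for $1\le k<K$. The values of $\Phi$ telescope, so
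\begin{align}\label{e:s1}
\Sigma\le4\Delta+10\delta+10\Sigma_+ .
\end{align}
Lemma~\ref{l:inner}, applied conditionally on the input of each call, gives
\begin{align}\label{e:s2}
\Sigma_+\le\Sigma/50+3\Sigma_e .
\end{align}

\paragraph{The estimator.}
If $q$ divides $k$, then $e_k\le\sigma^2/(\mu S_1)\le\delta/125$. Otherwise the error changes by a conditionally centered mean of $S_2$ independent terms. Inequality \eqref{e:var} with center $x_{k-1}$ gives
\[
e_k\le e_{k-1}+\frac{12\kappa\theta}{S_2}(a_{k-1}+a_{k-1}^+)\le e_{k-1}+\frac{a_{k-1}+a_{k-1}^+}{150q}.
\]
Each increment affects at most $q$ indices, and hence
\begin{align}\label{e:s3}
\Sigma_e\le K\delta/125+(\Sigma+\Sigma_+)/150 .
\end{align}
From \eqref{e:s2} and \eqref{e:s3} we get $49\Sigma_+\le2\Sigma+\frac65K\delta$, so $10\Sigma_+\le\Sigma/2+K\delta/4$. Then \eqref{e:s1} gives $\Sigma\le8\Delta+20\delta+K\delta/2\le K\delta$. In view of \eqref{e:W},
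\begin{align}\label{e:moreau}
\E\Gap_{x_\tau}(z_\tau)\le\delta,\qquad \E\fM(x_\tau)^2\le8\ell\delta=\eps^2/4 .
\end{align}

\paragraph{The output.}
Let $c=x_\tau$ and $\hat g=\Gap_c(\hat x,\hat y)$. Lemma~\ref{l:refine} gives $\E\hat g\le\delta/(4\kappa)$. The function $P=\Phi+\ell\norm{\cdot-c}^2$ is $4\kappa\ell$-smooth by Lemma~\ref{l:phi}, and $P(\hat x)-\min P\le\hat g$. Thus $\norm{\nabla P(\hat x)}^2\le8\kappa\ell\hat g$. Also $(2\ell\norm{\hat x-x_c^*})^2\le8\ell\hat g$ by \eqref{e:W}. Therefore
\[
\norm{\nabla\Phi(\hat x)}\le\norm{\nabla P(\hat x)}+2\ell\norm{\hat x-x_c^*}+2\ell\norm{x_c^*-c}\le2\sqrt{8\kappa\ell\hat g}+\fM(x_\tau).
\]
Each of the last two terms has second moment at most $\eps^2/4$, which proves $\E\norm{\nabla\Phi(\hat x)}^2\le\eps^2$.

\paragraph{The cost.}
The first call of Refine costs $\fO(\kappa\theta\Lambda+\kappa\sigma^2\eps^{-2})$ and the last costs $\fO(\kappa\theta\Lambda+\kappa^2\sigma^2\eps^{-2})$. The loop costs at most
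\[
S_1+K(S_1/q+2S_2+2m)=\fO\Big(\frac{\kappa\sigma^2}{\eps^2}+\frac{\ell\Delta}{\eps^2}\Big(\frac{\kappa\sqrt\theta\sigma}\eps+\kappa\theta\Big)\Big).
\]
This proves \eqref{e:full}. If $\sqrt\theta\le\sigma/\eps$ and $G\le\sigma$, then $\kappa\theta\le\kappa\sqrt\theta\sigma/\eps$. Moreover $\kappa\theta\Lambda=\fO(\kappa^2\theta+\kappa\theta\sigma/\eps)=\fO(\kappa^2\sigma^2\eps^{-2})$. The cost is then $\fO(N_*)$. \qed

\section{The Proof of Theorem~\ref{t:lower}}\label{app:lower}

Fix a nondecreasing $C^\infty$ function $\phi:\R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The letter $C$ denotes constants that depend only on $\phi$. The absolute constant $A$ is chosen large compared with all of them.

\subsection{Two chain instances}

Set $\lambda=16\eps$ and
\[
s=\frac{A\lambda}\ell,\quad b=s\sqrt\kappa,\quad a=\frac{A\sigma}{\ell\sqrt\theta},\quad r=\frac{a\sqrt\kappa}A,\quad p=\Big(\frac{A^2\mu b}\sigma\Big)^2=\frac{A^6\lambda^2}{\kappa\sigma^2},\quad T=\Big\lfloor\frac\Delta{3a\lambda}\Big\rfloor .
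\]
Until Section~\ref{ss:end} we assume
\begin{align}\label{e:cond}
\kappa\ge A,\qquad \lambda\sqrt\theta\le\sigma/A^4,\qquad T\ge1 .
\end{align}
Then $p<1$, and
\begin{align}\label{e:rel}
\frac sa\le A^{-4},\quad \frac br\le A^{-3},\quad \mu b^2=A\lambda s,\quad \frac{\mu r^2}{a^2}=\frac\ell{A^2},\quad \frac\sigma r=\sqrt{\theta\ell\mu}\le\ell .
\end{align}

Let $u_0,\dots,u_T$ be orthonormal in $\R^d$. For $x,y,w\in\R^d$ and $1\le i\le T$, write
\[
x_i=\inner{u_i}x,\qquad y_i=\inner{u_i}y,\qquad w_i=\inner{u_{i-1}}w .
\]
Note the shifted index for $w$. Define $h:\R\to\R$ by $h(0)=0$ and
\[
h'(t)=-\lambda\,\phi(|t|/s)\,\big(1-\phi(t/(2a))\big).
\]
This function is nonincreasing and vanishes on $[-s/2,s/2]$. It has slope $-\lambda$ on $(-\infty,-s]\cup[s,a]$, and it satisfies $h\ge-2a\lambda$ and $|h''|\le C\lambda/s$. Put
\begin{align*}
\omega_i(x)&=\phi(x_{i-1}/a)\Big[1-\phi\Big(\sum_{k=i}^T\phi(4x_k/a)\Big)\Big],\qquad \omega(x)=\sum_{i=1}^T\omega_i(x)u_{i-1},\\
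f_0(x,y)&=\sum_{i=1}^T\big[h(x_i)-2\lambda s\,\phi(y_i/b)\arctan(x_i/s)\big]-\mu\norm y^2 .
\end{align*}
For $i=1$, the factor $\phi(x_{i-1}/a)$ is read as $1$.

\paragraph{Instance I.} It is used only when $\theta=1$ and $b\le a$. The dual variable is $y$, with $\fY=\{\norm y\le3b\}$, and
\[
Q=4\mu b\sum_iy_i\,\omega_i(x),\qquad f=f_0+Q,\qquad V=Q .
\]

\paragraph{Instance II.} The dual variable is $(y,w)$, with $\fY=\{\norm y\le3b,\ \norm w\le3r\}$, and
\[
Q=4\mu b\sum_iy_i\,\phi(w_i/r),\qquad f=f_0+Q-\mu\norm{w-2r\omega(x)}^2,\qquad V=Q-\frac{A\mu b}r\big(\norm y^2+\norm w^2\big).
\]

In both cases $\xi\sim\mathrm{Bernoulli}(p)$ and $F=f+(\xi/p-1)V$.

\begin{lem}\label{l:omega}
The functions $\omega_i$ have pairwise disjoint closed supports. Moreover $\norm\omega\le1$, $\norm{D\omega}\le C/a$ and $\norm{D^2\omega}\le C/a^2$.
\end{lem}
\begin{proof}
On the support of $\omega_i$ we have $x_k\le a/4$ for all $k\ge i$, and $x_{i-1}\ge a/2$ if $i>1$. So the supports are disjoint, and it suffices to bound the derivatives of one $\omega_i$. Let $g=\sum_{k\ge i}\phi(4x_k/a)$. Its Hessian is diagonal in the $u_k$, with norm at most $C/a^2$. A nonnegative function on $\R$ with bounded second derivative satisfies $(\phi')^2\le C\phi$, so $\norm{\nabla g}^2\le Cg/a^2$. The derivatives of $\phi$ vanish at $g$ when $g\ge1$. The chain and product rules now give the bounds.
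\end{proof}

\begin{lem}\label{l:valid}
Both instances have the following properties on $\fZ$.
\begin{enumerate}
\item[(i)] $\nabla F$ has mean-square Lipschitz constant at most $C\ell/A$ and variance at most $C\sigma^2/A^2$.
\item[(ii)] Every sample is $\mu$-strongly concave in the dual variable, and Assumption~\ref{a:theta} holds. In Instance I, every sample is $\mu$-strongly concave and $3\mu$-smooth in $y$ on all of $\R^d$.
\item[(iii)] $\Phi(0)-\inf\Phi\le\Delta$ and $\norm{\nabla f(0)}\le\sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
The sum in $f_0$ separates over the pairs $(x_i,y_i)$. On the whole space, its $xx$, $xy$ and $yy$ Hessian blocks have norms at most $C\lambda/s=C\ell/A$, $C\lambda/b\le C\ell/A$ and $C\lambda s/b^2=C\mu/A$.

The term $-\mu\norm{w-2r\omega}^2$ has $ww$ block $-2\mu I$. On $\fZ$, Lemma~\ref{l:omega} bounds its $xw$ and $xx$ blocks by $C\mu r/a\le C\ell/A$ and $C\mu r^2/a^2\le C\ell/A$.

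For $Q$ we use $\norm y\le3b$. In Instance I we also use $b\le a$, and in Instance II we use $b\le r$ and $\sum_i\phi(w_i/r)^2\le4\norm w^2/r^2\le36$. This gives, on $\fZ$,
\begin{align}
\text{I:}\quad&\norm{\nabla Q}\le C\mu b,\quad\norm{\nabla_xQ}\le C\mu b^2/a,\quad\norm{\nabla^2Q}\le C\mu b/a,\label{e:QI}\\
\text{II:}\quad&\norm{\nabla Q}\le C\mu b,\quad\norm{\nabla_wQ}\le C\mu b^2/r,\quad\norm{\nabla^2Q}\le C\mu b/r.\label{e:QII}
\end{align}
In Instance I, $Q$ is linear in $y$. Since $\mu\le\ell/A$, in both instances $\norm{\nabla^2f}\le C\ell/A$, and the dual Hessian of $f$ is within $C\mu/A$ of $-2\mu I$.

(i) We have $\E(\xi/p-1)^2\le1/p$, and $\norm{\nabla V}/\sqrt p\le CA\mu b/\sqrt p=C\sigma/A$. The quantity $\norm{\nabla^2V}/\sqrt p$ is at most $C\sigma/(A^2a)\le C\ell/A$ in Instance I. In Instance II it is at most $C\sigma/(Ar)=C\sqrt{\theta\ell\mu}/A\le C\ell/A$. As $\fZ$ is convex, (i) follows.

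(ii) In Instance I, each sample has the same $y$-Hessian as $f_0$ on the whole space, and Lemma~\ref{l:theta} applies with $M=3\mu\le\ell$. In Instance II, $V$ is concave on $\fY$ by \eqref{e:QII}, so $F(\cdot\,;1)=f+(1/p-1)V$ is $\mu$-strongly concave in $(y,w)$. The same holds for $F(\cdot\,;0)=f-V$, because $\norm{\nabla^2V}\le CA\mu b/r\le C\mu/A^2$. For fixed $x$, the squared mean-square Lipschitz constant of the dual gradient is at most $9\mu^2+C\theta\ell\mu/A^2\le\theta\ell\mu$. Combined with strong concavity, this gives Assumption~\ref{a:theta}.

(iii) Taking $y=0$, and $w=2r\omega(x)$ in Instance II, shows $\Phi(x)\ge\sum_ih(x_i)\ge-2a\lambda T$. Also $\Phi(0)\le\sup_\fZ Q\le C\mu b^2=CA\lambda s\le a\lambda$. The gap is thus at most $3a\lambda T\le\Delta$. Near $x=0$ we have $\omega=u_0$. Hence $\norm{\nabla f(0)}$ equals $4\mu b$ in Instance I and $4\mu r=4\sigma/\sqrt{\kappa\theta}$ in Instance II. Both are at most $\sigma$.
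\end{proof}

\begin{lem}\label{l:large}
If $x_T\le a$, there is $j\in\{1,\dots,T\}$ with $x_j\le a$ and $\inner{u_j}{\nabla\Phi(x)}\le-\lambda/2$.
\end{lem}
\begin{proof}
Let $y^*$, or $(y^*,w^*)$, be the dual maximizer at $x$. We first show that
\begin{align}\label{e:pert}
\norm{\nabla\Phi(x)-\nabla_xf_0(x,y^*)}\le C\mu b^2/a\le\lambda/2 .
\end{align}
The second inequality follows from \eqref{e:rel}. In Instance I, the first follows from Lemma~\ref{l:phi} and \eqref{e:QI}. In Instance II, test the optimality of $w^*$ against the feasible point $2r\omega(x)$. This gives $2\mu\norm{w^*-2r\omega(x)}\le\norm{\nabla_wQ}\le C\mu b^2/r$. So the $x$-gradient of $\mu\norm{w-2r\omega(x)}^2$ at $w=w^*$ has norm at most $C\mu(r/a)(b^2/r)$, as required.

Next,
\[
\inner{u_j}{\nabla_xf_0(x,y^*)}=h'(x_j)-\frac{2\lambda\,\phi(y_j^*/b)}{1+(x_j/s)^2},
\]
where both terms are nonpositive. If some $x_j$ lies in $(-\infty,-s]\cup[s,a]$, the first term equals $-\lambda$, and \eqref{e:pert} finishes the proof.

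Otherwise every $x_i$ lies in $(-s,s)\cup(a,\infty)$, and $|x_T|<s$. Let $j$ be the smallest index such that $|x_k|<s$ for all $k\ge j$. Then $j=1$ or $x_{j-1}>a$. Hence $\omega_j(x)=1$, and the other $\omega_i(x)$ vanish. Since $\phi'(0)=\phi'(2)=0$, the dual gradient of $f$ is zero at the feasible point $y=2bu_j$ (with $w=2ru_{j-1}$ in Instance II). This point is therefore the maximizer. So $\phi(y_j^*/b)=1$, the second term is at most $-\lambda$, and \eqref{e:pert} applies again.
\end{proof}

\subsection{Unbounded queries}

For $R>0$ let $\rho(x)=(1-\phi(\norm x/(4R)))\,x$. This map is the identity on $\{\norm x\le2R\}$. It satisfies $\norm\rho\le4R$, $\norm{D\rho}\le C_\rho$ and $\norm{D^2\rho}\le C_\rho/R$, where $C_\rho$ depends only on $\phi$. The final instance is
\[
\tilde F(x,\cdot\,;\xi)=F(\rho(x),\cdot\,;\xi)+\tfrac\ell8(\norm x-R)_+^2 .
\]
Its primal function is $\tilde\Phi(x)=\Phi(\rho(x))+\frac\ell8(\norm x-R)_+^2$, and we write $\tilde\fM$ for its Moreau measure.

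\begin{lem}\label{l:local}
For $R$ large enough, independently of $d$ and the $u_i$, the instance $\tilde F$ satisfies Assumptions~\ref{a:init}--\ref{a:theta} with $z_\ini=0$ and $G=\sigma$, as well as Lemma~\ref{l:valid}(ii). If $\inner{u_T}{\rho(x)}\le a/2$, then $\norm{\nabla\tilde\Phi(x)}\ge\lambda/4$ and $\tilde\fM(x)\ge\lambda/4$.
\end{lem}
\begin{proof}
On $\fZ$, the norm $\norm{\nabla_xF}$ is bounded by a number $L_0$ that does not depend on $\xi$, $d$ or the $u_i$. In particular $\norm{\nabla\Phi}\le L_0$. The radial term has the $\ell/4$-Lipschitz gradient $\nu(x)x$, where $\nu(x)=\frac\ell4(1-R/\norm x)_+$. By the chain rule, $\nabla\tilde F$ has mean-square Lipschitz constant at most $C\ell/A+CL_0/R+\ell/4\le\ell$ and variance at most $C\sigma^2/A^2\le\sigma^2$. The dual properties and the gradient at the origin are unchanged, and the initial gap does not increase.

Suppose that $\inner{u_T}{\rho(x)}\le a$. If $\nu(x)\norm x\ge C_\rho L_0+\lambda$, then $\norm{\nabla\tilde\Phi(x)}\ge\lambda$. Otherwise, for large $R$, we have $\norm x<2R$ and $\nu(x)\le(C_\rho L_0+\lambda)/R\le\lambda/(4a)$. Then $\rho$ is the identity near $x$, and the index $j$ of Lemma~\ref{l:large} satisfies
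\[
\inner{u_j}{\nabla\tilde\Phi(x)}\le-\lambda/2+\nu(x)a\le-\lambda/4 .
\]
In both cases $\norm{\nabla\tilde\Phi(x)}\ge\lambda/4$.

Finally, suppose that $\inner{u_T}{\rho(x)}\le a/2$ and $\tilde\fM(x)<\lambda/4$. The proximal point $x^+$ then satisfies $\norm{\nabla\tilde\Phi(x^+)}=\tilde\fM(x)<\lambda/4$ and $\norm{\rho(x^+)-\rho(x)}\le C_\rho\lambda/(8\ell)\le a/2$. This contradicts the previous paragraph.
\end{proof}

\subsection{Randomized algorithms}

\begin{lem}\label{l:hide}
Assume \eqref{e:cond}, and consider Instance II, or Instance I if $\theta=1$ and $b\le a$. For every randomized algorithm with budget
\[
N\le\frac{\kappa\sqrt\theta\,\ell\Delta\sigma}{24A^7\lambda^3},
\]
there are $d$ and $u_0,\dots,u_T$ for which $\E\norm{\nabla\tilde\Phi(\hat x)}\ge2\eps$. The same statement holds for $\E\tilde\fM(\hat x)$.
\end{lem}
\begin{proof}
Since $T\ge\Delta/(6a\lambda)$, the budget satisfies $N\le T/(4p)$. Let $\tilde F^{[j]}$ be given by the formula for $\tilde F$ with $u_k$ replaced by $0$ for all $k>j$. Call a point \emph{$j$-blind} if $|\inner{u_k}v|<s/2$ for all $k>j$ and all $v\in\{\rho(x),y,w\}$, omitting $w$ in Instance I. We claim that
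\begin{align}\label{e:blind}
\tilde F(\cdot\,;\xi)=\tilde F^{[j+\xi]}(\cdot\,;\xi)\quad\text{near every $j$-blind point.}
\end{align}
To see this, write $x_k$ for the coordinates of $\rho(x)$, and recall that $s\le b\le r$ and $s\le a/4$. For $k>j$, the quantities
\[
h(x_k),\quad\phi(y_k/b),\quad\phi(x_k/a),\quad\phi(4x_k/a),\quad\phi(\inner{u_k}w/r)
\]
vanish near the point, both before and after the replacement. So the $\omega_i$ are unchanged, and $\omega_i=0$ for $i\ge j+2$. It follows that $f-Q$ and $V-Q$ locally involve only $u_0,\dots,u_j$, while $Q$ involves only $u_0,\dots,u_{j+1}$. The term $Q$ cancels in $F(\cdot\,;0)=f-V$, which proves \eqref{e:blind}.

Draw $(u_0,\dots,u_T)$ uniformly among orthonormal systems. Let $j_t=\xi_1+\dots+\xi_t$. Consider an auxiliary run, with the same samples and the same internal randomness, in which round $t$ is answered by $\tilde F^{[j_t]}(\cdot\,;\xi_t)$. Regard its output $(\hat x,0)$ as a query of round $N+1$.

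Condition on the samples and the internal randomness. The queries of round $t$ in the auxiliary run are then functions of the $u_k$ with $k\le j_{t-1}$. Given these vectors, each remaining $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Each vector $v$ in the definition of blindness has norm at most $4R+3r$. By Markov's inequality,
\[
\mathbb P\big(|\inner{u_k}v|\ge s/2\big)\le\frac{4(4R+3r)^2}{s^2(d-T)}\qquad(k>j_{t-1}).
\]
There are at most $3T(N+1)^2$ such events. So for large $d$, with probability at least $3/4$, all queries of every round $t$ are $j_{t-1}$-blind. On this event, \eqref{e:blind} and induction on $t$ show that the auxiliary run coincides with the true run.

Also $\mathbb P(j_N\ge T)\le Np/T\le1/4$. With probability at least $1/2$, the true output therefore satisfies $|\inner{u_T}{\rho(\hat x)}|<s/2$. By Lemma~\ref{l:local}, each stationarity measure has expectation at least $\lambda/8=2\eps$. For each measure, some fixed orthonormal system attains at least this average.
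\end{proof}

\subsection{The second term and completion of the proof}\label{ss:end}

\begin{lem}\label{l:test}
Let $\kappa\ge32$ and $\eps\le\min\{\sigma,\sqrt{\ell\Delta}\}$. Every randomized algorithm with budget $N\le\kappa^2\sigma^2/(1024\eps^2)$ has $\E|\Phi'(\hat x)|>\eps$ on an instance with $d_x=d_y=1$ that has all the properties listed in Theorem~\ref{t:lower}.
\end{lem}
\begin{proof}
Let $\beta=8\eps/\kappa$ and $\fY=[-\beta/\mu,\beta/\mu]$, and consider the two instances
\[
F(x,y;\xi)=\tfrac\ell2xy-\tfrac\mu2y^2+\xi y,\qquad\xi\sim\mathcal N(\pm\beta,\sigma^2).
\]
Every sample is $\ell$-smooth and $\mu$-strongly concave in $y$ on the whole space. The variance is $\sigma^2$, and $\norm{\nabla f(0)}=\beta\le\sigma$. Also $\Phi_\pm\ge0$ and $\Phi_\pm(0)=\beta^2/(2\mu)=32\eps^2/(\kappa\ell)\le\Delta$.

For the sign $+$ and $x\ge0$, the maximizer is $\beta/\mu$, so $\Phi_+'(x)=4\eps$. Likewise $\Phi_-'(x)=-4\eps$ for $x\le0$. The two laws of $(\xi_1,\dots,\xi_N)$ have Kullback--Leibler divergence $2N\beta^2/\sigma^2\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Hence $\mathbb P_+(\hat x\ge0)+\mathbb P_-(\hat x<0)\ge3/4$, and for one of the signs $\E|\Phi'(\hat x)|\ge\frac38\cdot4\eps>\eps$.
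\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For small $c_0$, the hypotheses imply those of Lemma~\ref{l:test} and the first two conditions in \eqref{e:cond}. Write $N_*=N_1+N_2$, where $N_2=\kappa^2\sigma^2\eps^{-2}$. If $N_1\le48AN_2$, Lemma~\ref{l:test} proves the theorem. Otherwise $\Delta\ge48A\sigma\eps/(\ell\sqrt\theta)=3a\lambda$, so $T\ge1$. In that case $N_*\le2N_1$, and Lemmas~\ref{l:local} and~\ref{l:hide} apply to Instance II. If $\theta=1$ and $\eps\le c_0\sigma/\sqrt\kappa$, then $b/a=\lambda\sqrt\kappa/\sigma\le1$, and we use Instance I instead.
\end{proof}

\section{The Proof of Theorem~\ref{t:finite}}\label{app:finite}

Assumption~\ref{a:var} was used only to bound the errors of the batch means, and these errors are now zero. The derivation of \eqref{e:s3} is valid for any $q$ as long as $S_2\ge1800\kappa\theta q$. So the accuracy guarantee of Appendix~\ref{app:main} still holds. The two calls of Refine have $\fO(\Lambda)$ stages, each of cost $n+2m$. The loop costs at most $n+K(n/q+2S_2+2m)$. Here $n/q\le\sqrt{n\kappa\theta}$, $S_2+m=\fO(\sqrt{n\kappa\theta}+\kappa\theta)$ and $K=\fO(\ell\Delta\eps^{-2})$. \qed

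\section{The Proof of Theorem~\ref{t:concave}}\label{app:concave}

(a) Let $\mu=\eps^2/(32\ell D^2)\le\ell$ and $F^\mu=F-\frac\mu2\norm{y-y_\ini}^2$. Its primal function satisfies $0\le\Phi-\Phi^\mu\le\mu D^2/2$. By Lemma~\ref{l:theta}, $F^\mu$ satisfies Assumptions~\ref{a:init}--\ref{a:theta} with smoothness $2\ell$, gap $2\Delta$, $\theta=1$ and $\kappa=64\ell^2D^2\eps^{-2}$. Run Algorithm~\ref{alg:main} on $F^\mu$ with these constants, omit the last call of Refine, and return $\hat x=x_\tau$. By the count in Appendix~\ref{app:main} and $\eps\le\sigma$, the cost is $\fO(\kappa\ell\Delta\sigma\eps^{-3}+\kappa\sigma^2\eps^{-2}+\kappa\Lambda)$. This is the stated bound.

Let $x'$ minimize $\Phi^\mu+2\ell\norm{\cdot-\hat x}^2$, and put $g=\nabla\Phi^\mu(x')=4\ell(\hat x-x')$. By \eqref{e:moreau}, applied with smoothness $2\ell$, we have $\E\norm g^2\le\eps^2/4$. The functions $P=\Phi+\ell\norm{\cdot-\hat x}^2$ and $P^\mu=\Phi^\mu+\ell\norm{\cdot-\hat x}^2$ are $\ell$-strongly convex, because the regularizer does not depend on $x$. Let $\hat x^+$ and $x''$ be their respective minimizers. Since $\nabla P^\mu(x')=g/2$, we have $\norm{x'-x''}\le\norm g/(2\ell)$. Moreover,
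\[
\ell\norm{x''-\hat x^+}^2\le\big[P(x'')-P(\hat x^+)\big]+\big[P^\mu(\hat x^+)-P^\mu(x'')\big]\le\mu D^2/2 .
\]
The triangle inequality along $\hat x,x',x'',\hat x^+$ gives
\[
\fM(\hat x)\le\tfrac12\norm g+\norm g+D\sqrt{2\ell\mu}=\tfrac32\norm g+\tfrac\eps4 ,
\]
and therefore $\E\fM(\hat x)^2\le\eps^2$.

(b) Use Instance I with $\theta=1$, choosing $\mu$ so that $\sqrt\kappa=\ell\bar D/(6A\lambda)$. Then $\fY$ has diameter $6b=\bar D\le D$, and $b\le\sigma/\ell\le a$. For small $c_1$, the bound $\eps\le c_1\ell\bar D\le c_1\sigma$ gives the first two conditions in \eqref{e:cond}, and $\eps\le c_1\ell\Delta/\sigma$ gives $T\ge1$. By Lemma~\ref{l:local} the instance belongs to the class. Lemma~\ref{l:hide} then rules out every budget up to $\ell^3\bar D^2\Delta\sigma/(864A^9\lambda^5)$, where $\lambda=16\eps$. \qed

\end{document}
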